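\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RT}{\mathcal{R}_T}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Asymptotically Exact Dimension-Free Regret for Smooth Convex Online Vertical Federated Learning on Sliding Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The online vertical federated learning algorithm DAO-VFL comes with a regret bound of order $\sqrt T$ over noiseless links. It is evaluated on a sliding buffer, in which every batch of data is reused for many rounds. We determine how far the bound can be improved on such streams. Let the loss of round $t$ be a fixed finite weighted average $\sum_i a_if_{t-i}$ of adversarial batch losses that are convex, Lipschitz and smooth. For a learner that is not confined to the ball of comparators, we find the minimax regret, in the worst case over the dimension, up to a factor $1+o(1)$ whenever it is unbounded. The answer is governed by the zeros of the polynomial $\sum_i a_iz^i$. A zero in the open unit disk makes the regret bounded. Otherwise the regret is of order $T^{1/(2m+1)}$ if the largest multiplicity of a zero on the unit circle is $m\ge1$, and of order $\sqrt T$ if there is no such zero. In particular, a buffer holding exactly $w\ge2$ batches has regret of order $T^{1/3}$, with constant proportional to $\tan^{2/3}(\pi/2w)$, while retaining an extra fraction of a batch restores $\sqrt T$. The lower bounds hold for all randomized centralized learners. They are attained by a vertical federated algorithm that computes one gradient per batch.
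\end{abstract}

\begin{IEEEkeywords}
Vertical Federated Learning, Online Learning, Minimax Regret, Sliding Window, Spectral Factorization
\end{IEEEkeywords}

\section{Introduction}
Sensors along an assembly line measure different features of the same products, and their measurements arrive over time. Wang et al.~\cite{dao} model joint training in this setting as online vertical federated learning (VFL) and propose the algorithm DAO-VFL. For convex, Lipschitz and smooth losses they state a regret bound $O(\sqrt T+T\beta)$, where $\beta$ bounds the gradient error left after the embeddings have been denoised. The first term appears to be final, since $\sqrt T$ is the minimax rate of online convex optimization~\cite{abernethy}.

The data stream of~\cite{dao} has structure that this rate ignores. In its CIFAR-10 experiment the sensors hold $5000$ samples and exchange $200$ old samples for new ones in each round. If the oldest samples leave first, the loss of a round is the average of $25$ consecutive batch losses. One might expect this to change only a constant. Every round still contains a batch that the learner has never seen, and an adversary chooses that batch freely. The known bound for slowly varying losses~\cite{chiang} agrees with this expectation: it is of order $\sqrt T/w$ for a buffer of $w$ batches.

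In fact the exponent changes. An average of $w$ consecutive batches is blind to zero-mean oscillations of period $w$. To surprise the learner in one round and leave no trace in later rounds, the adversary must start such an oscillation and keep it going. These oscillations accumulate, so bounded gradients force the adversary to damp them. The damping is predictable, and the learner can profit from it. We calculate this balance for every finite window, for convex, Lipschitz and smooth batch losses. Our contributions are the following.
\begin{enumerate}
\item We prove a lower bound for every window and horizon, valid for all randomized learners with full access to past data (Theorem~\ref{thm:lower}). The hard instances have affine embeddings and dimension at most $T$.
\item We give the \underline{W}indow-\underline{F}iltered \underline{O}nline VFL algorithm (WFO-VFL) and bound its regret, including the denoising error (Theorem~\ref{thm:upper}).
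\item Over noiseless links the two bounds agree up to a factor $1+o(1)$ for every fixed window with unbounded regret (Theorem~\ref{thm:main}). The dimension-free regret exponents that occur are exactly $\frac12,\frac13,\frac15,\frac17,\dots$ and $0$.
\item For weights that do not increase with age, we show that one greatest common divisor decides between $\sqrt T$ and $T^{1/3}$ (Corollary~\ref{cor:gcd}). For equal weights we also determine the minimax regret within absolute constants for all buffer lengths and horizons (Theorem~\ref{thm:flat}).
\end{enumerate}
Two features of the model should be kept in mind. As in~\cite{dao}, the learner has no feasible set to respect. Also, regret is measured on the buffer, which includes samples already seen. Our rates therefore do not describe prediction on fresh data alone, which is the case $w=1$.

Section II discusses earlier work and Section III defines the model. Section IV describes WFO-VFL, and Section V states the general bounds. Section VI applies them to retention rules, and Section VII concludes. All proofs are in the appendices.

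\section{Related Work}
\subsection{Online Vertical Federated Learning}
Offline VFL with local iterations and heterogeneous parties is analyzed in~\cite{flex}. Online VFL was studied for spectrum sensing in~\cite{spectrum}, and~\cite{dao} adds denoising and adaptive local iterations. The regret analysis of~\cite{dao} does not use any overlap between the datasets of different rounds. That overlap is our subject.

\subsection{Predictable and Time-Smoothed Losses}
Online gradient descent has regret $LR\sqrt T$ for $L$-Lipschitz convex losses and comparators of norm $R$, and this is optimal~\cite{zinkevich,abernethy}. Optimistic methods shift the model along a prediction of the next gradient~\cite{chiang,rakhlin}. For $\lambda$-smooth losses on a buffer of $w$ batches they give $O(\lambda R^2+LR\sqrt T/w)$, which is the best earlier bound that we know for $w\ge3$. Our algorithm has the same optimistic form, with a different prediction and a separate step size for it. Window averages of losses also appear in~\cite{hazan}, where the criterion is the size of the averaged gradient. The sliding-window model of~\cite{braverman} concerns regret over recent intervals, which is a different quantity.

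\subsection{Alternating Regret}
The closest work concerns the window $(\frac12,\frac12)$. Up to a factor of two and boundary terms, its regret is the \emph{alternating regret} from learning in games. Bailey et al.~\cite{bailey} showed that unconstrained gradient descent has bounded alternating regret in bilinear games, and Wibisono et al.~\cite{wibisono} studied the constrained case. For adversarial linear losses, Cevher et al.~\cite{cevher} obtained $\tilde O(T^{1/3})$ on the simplex and $O(\log T)$ on the ball. The discovery that reusing a loss can break the $\sqrt T$ barrier belongs to these works. Hait et al.~\cite{hait} proved $\tilde O(D^{2/3}T^{1/3})$ for bounded convex losses in dimension $D$. On the ball they proved the dimension-free bounds $\tilde O(T^{2/5})$ for smooth self-concordant losses and $\tilde O(T^{1/3})$ for quadratic losses. Zhang~\cite{zhang} showed that the minimax rate for bounded convex losses is $\Theta(D\log(1+T/D))$; see also the independent work of Tao and Zheng~\cite{tao}.

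Except for~\cite{bailey}, these results constrain the learner, so their upper bounds are not directly comparable with ours. All of them concern this one window. We are not aware of earlier work that finds the exponent for general windows, or an exact leading constant for smooth losses on a window with $w\ge2$.

\subsection{Spectral Factorization}
The factorization that we use and the logarithmic integral attached to it are classical in prediction theory and linear-quadratic estimation~\cite{grenander,kailath}. Control-theoretic tools were applied to first-order methods in~\cite{lessard}. Our lower bound starts from the standard device of revealing one random coordinate per round, and passes each coordinate through a filter built from the same factorization as the algorithm.

\section{System Model}
Following~\cite{dao}, a server and $K$ sensors share a model $\Theta=(\theta_0,\theta_1,\dots,\theta_K)\in\mathbb R^D$. Sensor $k$ maps its features $x_k$ to an embedding $h_k(\theta_k;x_k)$, and the server holds the head $\theta_0$. Batch $j$ has $n$ labeled samples and defines the \emph{batch loss}
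\begin{align}
f_j(\Theta)=\frac1n\sum_{s=1}^{n}l\big(\theta_0,\{h_k(\theta_k;x_k^{j,s})\}_{k=1}^K;y^{j,s}\big).
\end{align}
A \emph{window} is a list of nonnegative weights $a_0,\dots,a_{w-1}$ with sum $1$ and $a_0>0$. We put $a_i=0$ for $i\ge w$. The loss of round $t$ and the \emph{window polynomial} are
\begin{align}
F_t=\sum_{i=0}^{w-1}a_if_{t-i},\qquad A(z)=\sum_{i=0}^{w-1}a_iz^i .
\end{align}
The batches $2-w\le j\le0$ form the initial dataset. A first-in-first-out buffer of $w$ batches corresponds to the \emph{flat} window $a_i=1/w$.

In round $t=1,\dots,T$ the learner deploys a model $\Theta^t\in\mathbb R^D$, and then batch $t$ arrives. The model may depend on the functions $f_j$ with $j<t$ and on private randomness. We place the initial model at the origin and define
\begin{align}
\Reg_T=\sum_{t=1}^TF_t(\Theta^t)-\min_{\|\Theta^*\|\le R}\ \sum_{t=1}^TF_t(\Theta^*).\label{eq:regret}
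\end{align}
Norms are Euclidean. When $\sum_tF_t$ has an unconstrained minimizer of norm at most $R$, this is the regret defined in~\cite{dao}. For a function $\varphi$ on the unit circle we write $\avg\varphi=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(e^{\ii\omega})\,d\omega$.

\section{Window-Filtered Online Vertical Federated Learning}
WFO-VFL keeps a training model $Y^t$ and deploys a corrected copy of it. Algorithm~\ref{alg} lists the steps, which we explain below.

\begin{algorithm}
\caption{WFO-VFL}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: filter $H_1,\dots,H_{w-1}$ and step sizes $\alpha,\eta$.
\State Set $Y^j=0$ for $j\le1$. For each initial batch $j$, compute an estimate $g_j$ of $\nabla f_j(0)$.
\For{$t=1,\dots,T$}
\State Form $M_t=\sum_{i=1}^{w-1}H_ig_{t-i}$ and deploy $\Theta^t=Y^t-\alpha M_t$.
\State Exchange the head and the embeddings of batch $t$ at $Y^t$.
\State Each party computes its block of an estimate $g_t$ of $\nabla f_t(Y^t)$.
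\State Form $S_t=\sum_{i=0}^{w-1}a_ig_{t-i}$.
\State Obtain $Y^{t+1}$ by clipping each entry of $Y^t-\eta S_t$ to $[-R,R]$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsubsection{Filter Design}
Fix $\sigma>0$. By the Fej\'er--Riesz theorem~\cite{grenander}, there is a real polynomial $C$ of degree less than $w$, with $C(0)>0$ and no zero in the closed unit disk, such that
\begin{align}
|C(z)|^2=|A(z)|^2+\sigma\qquad\text{for }|z|=1.\label{eq:factor}
\end{align}
Define
\begin{align}
J(\sigma)=\avg\log\frac{|A|^2+\sigma}{a_0^2},\qquad q=e^{-J(\sigma)/2},\qquad\gamma=1-q^2 .
\end{align}
The function $J$ is strictly increasing. Jensen's formula and monotone convergence give
\begin{align}
J(0+)=2\sum_{A(\zeta)=0,\ |\zeta|<1}\log\frac1{|\zeta|}\ \ge0,\label{eq:jensen}
\end{align}
with zeros counted with multiplicity. Hence $q,\gamma\in(0,1)$. The mean value property of $\log|C|$ gives $q=a_0/C(0)$. The filter is
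\begin{align}
H(z)=\sum_iH_iz^i=A(z)-qC(z).
\end{align}
Its constant term vanishes, so the correction $M_t$ uses only past batches.

\subsubsection{Gradient Computation}
Lines 5 and 6 are one exchange of the kind used by DAO-VFL, restricted to the newest batch. The server may denoise the embeddings, which is why $g_t$ is only an estimate.

\subsubsection{Model Update}
Lines 4, 7 and 8 act entry by entry. Each party performs them on its own block, using its last $w$ gradient blocks and no further communication.

\section{Regret Analysis}
We use the following assumptions, with constants $L,\lambda,R>0$ and $\beta\ge0$.

\begin{assumption}\label{as:1}
Every batch loss $f_j$ is convex and differentiable on $\mathbb R^D$.
\end{assumption}
\begin{assumption}\label{as:2}
$\|\nabla f_j(\Theta)\|\le L$ for all $j$ and $\Theta$.
\end{assumption}
\begin{assumption}\label{as:3}
$\|\nabla f_j(\Theta)-\nabla f_j(\Theta')\|\le\lambda\|\Theta-\Theta'\|$ for all $j$, $\Theta$ and $\Theta'$.
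\end{assumption}
\begin{assumption}\label{as:4}
Every entry of $g_j-\nabla f_j(Y^j)$ has absolute value at most $\beta$.
\end{assumption}

These are the counterparts of Assumptions 1, 2, 3 and 5 of~\cite{dao}. There they are imposed on $F_t$, block by block. We impose them on each batch and on the full gradient. Assumptions~\ref{as:1}--\ref{as:3} hold for the batches whenever they hold for the individual samples. No statistical relation between batches is assumed. The \emph{dimension-free minimax regret} of a window is
\begin{align}
\RT=\sup_{D}\ \inf_{\text{learner}}\ \sup_{(f_j)}\ \mathbb E[\Reg_T],
\end{align}
where the inner supremum is over sequences that are fixed in advance and satisfy Assumptions~\ref{as:1}--\ref{as:3}. The learner in this definition sees past batches without noise.

We begin with the upper bound. It holds for every sequence, and hence also against adaptive adversaries.

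\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{as:1}--\ref{as:4} hold and let $\sigma>0$. Put $\hat L=L+\sqrt D\beta$ and
\[
\varepsilon=w\sqrt\gamma,\qquad\alpha=\frac1{\lambda(1+\varepsilon)},\qquad\eta=\frac{\alpha\gamma}{1+\varepsilon},\qquad\rho=R+\frac{\hat L}{\lambda}\sqrt{w(1+\sigma)\gamma}.
\]
Then all entries of the models deployed by WFO-VFL lie in $[-\rho,\rho]$, and
\begin{align}
\Reg_T\le\frac{\lambda R^2}{2}\Big(\frac1{\sqrt\gamma}+w\Big)^2+\frac{\hat L^2}{2\lambda}\big(\sigma(T+w)+2w\big)+2D\rho\beta T.\label{eq:upper}
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The last term has the same form as the linear denoising term of~\cite{dao}. From here on we take $\beta=0$. In the lower bound, a power series $G$ describes how each surprise is continued in later batches.

\begin{theorem}\label{thm:lower}
Let $G(z)=\sum_{i\ge0}G_iz^i$ be a real formal power series with $G_0\ge0$. Write $A(z)G(z)=\sum_{i\ge0}p_iz^i$ and $\bar a_i=a_0+\dots+a_i$, and put
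\[
\Gamma=\sum_{i=0}^{T-1}G_i^2,\qquad\Delta=\sum_{i=1}^{T-1}\Big(\frac{p_i}{\bar a_i}\Big)^2 .
\]
If $\sqrt\Gamma+\sqrt\Delta\le L$, then, already in dimension $D=T$,
\begin{align}
\RT\ge p_0R\sqrt T-\frac{T\Delta}{2\lambda}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The two bounds meet when $G$ is a multiple of $1/C$. To state the result, let $m$ be the largest multiplicity of a zero of $A$ on the unit circle, with $m=0$ if there is none. For $m\ge1$ let $\mathcal Z$ be the set of zeros on the circle that have multiplicity $m$. Define
\begin{align}
(\nu,B)=\begin{cases}
\big(1,\ \avg|A|^{-2}\big), & m=0,\\[4pt]
\Big(\dfrac1{2m},\ \dfrac1{\sin(\pi/2m)}\displaystyle\sum_{\zeta\in\mathcal Z}\Big(\frac{m!}{|A^{(m)}(\zeta)|}\Big)^{1/m}\Big), & m\ge1.
\end{cases}
\end{align}

\begin{theorem}\label{thm:main}
Fix a window and $L,\lambda,R>0$, and let $T\to\infty$.
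\begin{enumerate}
\item[(i)] If $A$ has a zero in the open unit disk, then $0\le\RT=O(1)$.
\item[(ii)] Otherwise,
\begin{align}
\RT=(1+o(1))\,\frac{(1+\nu)\lambda R^2}{2B}\left(\frac{BL^2T}{\nu\lambda^2R^2}\right)^{\nu/(1+\nu)}.\label{eq:main}
\end{align}
The same formula holds if the adversary is restricted to sequences for which $\sum_tF_t$ has an unconstrained minimizer of norm at most $R$.
\end{enumerate}
In both cases WFO-VFL attains the bound with a suitable $\sigma$ depending on $T$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

We draw three conclusions. First, $\sqrt T$ is the optimal rate exactly when $A$ has no zero in the closed unit disk. Then \eqref{eq:main} reads $\RT\sim LR\sqrt{T/B}$, which does not depend on $\lambda$. For $w=1$ this is the classical value $LR\sqrt T$. Second, in case (ii) with $m\ge1$ the exponent is $1/(2m+1)$. Every such exponent occurs, for example for $A(z)=2^{-m}(1+z)^m$. A triangular window, whose polynomial is the square of that of a flat window with $w\ge2$, has exponent $1/5$. Third, WFO-VFL attains \eqref{eq:main} with one gradient per batch. Neither further local iterations nor pooling the raw data can improve the leading constant.

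The improvement does require a change of algorithm. Recall that in round $t$ of DAO-VFL each party takes local gradient steps on its own block of $F_t$, with the other blocks frozen.

\begin{proposition}\label{prop:dao}
Fix a window. Run DAO-VFL from the origin without noise, with a step size and a number of local iterations that are common to all parties and rounds and may depend on $T$. There are linear batch losses on $\mathbb R^3$ satisfying Assumptions~\ref{as:1}--\ref{as:3} on which the regret \eqref{eq:regret} is at least $(1-o(1))LR\sqrt T$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

\section{Buffer Retention Rules}
\subsubsection{Weights That Do Not Increase With Age}
For these windows the relevant zeros can be found explicitly. They depend only on the ages at which the weight drops.

\begin{corollary}\label{cor:gcd}
Fix a window with $a_0\ge a_1\ge\dots\ge a_{w-1}$, and let $\ell=\gcd\{1\le i\le w:a_{i-1}>a_i\}$. If $\ell=1$, then $\RT\sim LR\sqrt{T/\avg|A|^{-2}}$. If $\ell\ge2$, then
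\begin{align}
\RT\sim\frac34\left(\frac{\lambda L^2R^4T}{2}\,\tan^2\frac{\pi}{2\ell}\right)^{1/3}.\label{eq:tan}
\end{align}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:small}.
\end{proof}

Consider a first-in-first-out buffer of $N$ samples that receives $n<N$ samples per round, with sample losses satisfying Assumptions~\ref{as:1}--\ref{as:3}. If $n$ divides $N$, the window is flat and \eqref{eq:tan} holds with $\ell=N/n$. Otherwise, write $N=sn+n'$ with $0<n'<n$. An adversary that makes the samples of each batch identical realizes the window $(n,\dots,n,n')/N$. Its weight drops at ages $s$ and $s+1$, so $\ell=1$. The minimax regret is then of order $\sqrt T$, the upper bound being that of online gradient descent.

For the buffer sizes of~\cite{dao}, $N=5000$ and $n=200$, the minimax regret is thus asymptotic to $c(\lambda L^2R^4T)^{1/3}$ with $c\approx0.094$. For $N=5100$ it is of order $\sqrt T$.

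\subsubsection{Flat Buffers at Every Horizon}
Theorem~\ref{thm:main} keeps the window fixed as $T$ grows. The next result allows any relation between the parameters.

\begin{theorem}\label{thm:flat}
For the flat window, all $w\ge2$, all $T\ge1$ and all $L,\lambda,R>0$,
\begin{align}
\frac{\Psi}{6}\le\RT\le17\,\Psi,\qquad\text{where}\quad\Psi=\min\left\{\frac{LR\sqrt T}{w},\ \frac{LR}{\sqrt w}+\Big(\frac{\lambda L^2R^4T}{w^2}\Big)^{1/3}\right\}.
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:flat}.
\end{proof}

So $LR\sqrt T/w$ is the correct order while $T$ is at most of order $w+(\lambda Rw/L)^2$, and it can be improved beyond that horizon. The upper bound here uses two other learners, which revisit the whole buffer in each round.

\textbf{Remark 1}: The other stream of~\cite{dao}, used for C-MAPSS, discards no data. If it starts with $w_0\ge1$ batches, the newest batch has weight $1/(w_0+t)$ in round $t$. The standard bound \eqref{eq:prox} then gives regret at most $LR/\sqrt{w_0}$ for every $T$.

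\section{Conclusion}
For convex, Lipschitz and smooth batch losses, the zeros of the window polynomial determine the exponent of the dimension-free minimax regret, and a spectral factorization gives the leading constant. On a sliding buffer with the sizes used to evaluate DAO-VFL, the $\sqrt T$ term can be reduced to $T^{1/3}$ and no further. Our hard instances have a dimension that grows with $T$. Some growth is necessary for the window $(\frac12,\frac12)$, by~\cite{zhang,tao}. We have not determined the minimax regret of general windows in a fixed dimension, or under a hard constraint on the deployed model.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Assumptions~\ref{as:2} and~\ref{as:4} give $\|g_j\|\le\hat L$. Write $Q=\sum_{t=1}^T\|S_t\|^2$.

\emph{Step 1: bounded models.} The function $\phi=A/C$ is analytic on a neighborhood of the closed unit disk. It satisfies $\phi(0)=q$, and $|\phi|\le1$ on the circle. Hence $\avg|\phi-q|^2=\avg|\phi|^2-q^2\le\gamma$. On the circle $|A|\le1$, so $|C|^2\le1+\sigma$. Since $H=C(\phi-q)$, Parseval's identity gives $\sum_iH_i^2\le(1+\sigma)\gamma$. Therefore $\|M_t\|\le\hat L\sqrt{w(1+\sigma)\gamma}$. As $\alpha\le1/\lambda$ and $Y^t\in[-R,R]^D$, the entries of $\Theta^t$ lie in $[-\rho,\rho]$.

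\emph{Step 2: the prediction error.} Set $g_j=0$ outside $2-w\le j\le T$, and define $S_t$ and $M_t$ for all integers $t$ by the formulas of Algorithm~\ref{alg}. The sequence $S_t-M_t$ is the convolution of $(g_j)$ with the coefficients of $A-H=qC$. Parseval's identity and \eqref{eq:factor} give
\[
\sum_{t\in\mathbb Z}\|S_t-M_t\|^2=q^2\sum_{t\in\mathbb Z}\|S_t\|^2+q^2\sigma\sum_j\|g_j\|^2 .
\]
At most $2w$ of the vectors $S_t$ with $t\notin[1,T]$ are nonzero, and each has norm at most $\hat L$. Thus
\begin{align}
\sum_{t=1}^T\big(\|S_t-M_t\|^2-\|S_t\|^2\big)\le-\gamma Q+\hat L^2\big(\sigma(T+w)+2w\big).\label{eq:energy}
\end{align}

\emph{Step 3: one round.} Let $\|u\|\le R$. We bound $f_j(\Theta^t)$ from above by smoothness and $f_j(u)$ from below by convexity, both at $Y^j$. This is the usual treatment of a gradient computed at a shifted point~\cite{devolder}. With Assumption~\ref{as:4} and Step 1 it yields
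\[
f_j(\Theta^t)-f_j(u)\le\ip{g_j}{\Theta^t-u}+\frac\lambda2\|\Theta^t-Y^j\|^2+2D\rho\beta .
\]
Moreover $\|\Theta^t-Y^j\|^2\le(1+\varepsilon)\alpha^2\|M_t\|^2+(1+1/\varepsilon)\|Y^t-Y^j\|^2$, and $\lambda(1+\varepsilon)\alpha^2=\alpha$. Average over $j=t-i$ with weights $a_i$, and use $\|M_t\|^2-2\ip{S_t}{M_t}=\|S_t-M_t\|^2-\|S_t\|^2$. This gives
\begin{align}
F_t(\Theta^t)-F_t(u)\le{}&\ip{S_t}{Y^t-u}+\frac\alpha2\big(\|S_t-M_t\|^2-\|S_t\|^2\big)\notag\\
&+\frac\lambda2\Big(1+\frac1\varepsilon\Big)\sum_ia_i\|Y^t-Y^{t-i}\|^2+2D\rho\beta.\label{eq:round}
\end{align}

\emph{Step 4: summation.} Clipping is the projection onto a convex set that contains $u$ and $Y^t$. Hence $\|Y^{t+1}-u\|\le\|Y^t-\eta S_t-u\|$ and $\|Y^{t+1}-Y^t\|\le\eta\|S_t\|$. The first inequality telescopes to
\[
\sum_{t=1}^T\ip{S_t}{Y^t-u}\le\frac{R^2}{2\eta}+\frac\eta2Q .
\]
The second, with Cauchy--Schwarz, gives $\sum_{t=1}^T\|Y^t-Y^{t-i}\|^2\le w^2\eta^2Q$ for $0\le i<w$. Sum \eqref{eq:round} over $t$ and apply \eqref{eq:energy}. The total coefficient of $Q$ is
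\[
\tfrac12\big[\eta+\lambda(1+1/\varepsilon)w^2\eta^2-\alpha\gamma\big].
\]
It is nonpositive, because $\lambda(1+1/\varepsilon)w^2\eta=\varepsilon/(1+\varepsilon)\le\varepsilon$ and $\eta(1+\varepsilon)=\alpha\gamma$. The remaining terms give \eqref{eq:upper}, since $1/\eta=\lambda(\gamma^{-1/2}+w)^2$ and $\alpha\le1/\lambda$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
For later use we allow any dimension $D\le T$, any radius $0<r\le R$, and any $b$ with $\sqrt\Delta\le b\le L-\sqrt\Gamma$. We construct a random sequence of batch losses on which every learner satisfies
\begin{align}
\mathbb E[\Reg_T]\ge p_0r\sqrt D-\frac{T\Delta}{2\lambda}.\label{eq:general}
\end{align}
The sequence takes finitely many values, and one of them is at least as bad as the average. The theorem is the case $D=T$, $r=R$.

\emph{Step 1: the instance.} Define the Huber function
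\begin{align}
\psi(x)=\max_{\|\chi\|\le b}\Big\{\ip{\chi}{x}-\frac{\|\chi\|^2}{2\lambda}\Big\},\qquad x\in\mathbb R^D.\label{eq:huber}
\end{align}
It is convex and nonnegative, and $\psi(0)=0$. Its gradient is the projection of $\lambda x$ onto the ball of radius $b$. So $\psi$ is $b$-Lipschitz and has a $\lambda$-Lipschitz gradient.

Let $\xi_1,\dots,\xi_D$ be independent uniform signs and let $e_1,\dots,e_D$ be the standard basis. Let $\Pi_j$ be the orthogonal projection onto the coordinates $d\le j$, with $\Pi_j=0$ for $j\le0$. Put
\[
u=\frac r{\sqrt D}\sum_{d=1}^D\xi_de_d,\qquad v_j=-\sum_{d=1}^{\min\{j,D\}}G_{j-d}\,\xi_de_d,
\]
\begin{align}
f_j(\Theta)=\ip{v_j}{\Theta-u}+\psi\big(\Pi_j(\Theta-u)\big).
\end{align}
We have $\|\nabla f_j\|\le\sqrt\Gamma+b\le L$, so Assumptions~\ref{as:1}--\ref{as:3} hold. Also $\|u\|=r$ and $f_j(u)=0$. Since $v_j=\Pi_jv_j$, the function $f_j$ depends only on the signs $\xi_d$ with $d\le j$.

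This is a VFL instance for any division of the coordinates among the sensors. A sensor's affine embedding consists of its part of the inner product and its block of $\Pi_j(\Theta-u)$. A fixed head adds the former and applies $\psi$ to the concatenation of the latter.

\emph{Step 2: one round.} The linear part of $F_t$ has gradient
\begin{align}
\sum_ia_iv_{t-i}=-\sum_{d=1}^{\min\{t,D\}}p_{t-d}\,\xi_de_d.\label{eq:linear}
\end{align}
The learner may know the terms with $d<t$. To bound what it can gain from them, let
\[
\chi_t=\sum_{d=1}^{\min\{t-1,D\}}\frac{p_{t-d}}{\bar a_{t-d}}\,\xi_de_d .
\]
Then $\|\chi_t\|^2\le\Delta\le b^2$, so \eqref{eq:huber} gives $\psi(\Pi_{t-i}x)\ge\ip{\Pi_{t-i}\chi_t}{x}-\Delta/(2\lambda)$ for all $x$. For $d\le t$ we have $\sum_ia_i\Pi_{t-i}e_d=\bar a_{t-d}e_d$. Hence $\sum_ia_i\Pi_{t-i}\chi_t$ cancels exactly the terms of \eqref{eq:linear} with $d<t$. For every $\Theta\in\mathbb R^D$ we obtain
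\[
F_t(\Theta)\ge\begin{cases}
\dfrac{p_0r}{\sqrt D}-p_0\xi_t\ip{e_t}{\Theta}-\dfrac{\Delta}{2\lambda}, & t\le D,\\[8pt]
-\dfrac{\Delta}{2\lambda}, & t>D.
\end{cases}
\]

\emph{Step 3: averaging.} Condition on the learner's private randomness. Then $\Theta^t$ is a function of the signs $\xi_d$ with $d<t$, so $\xi_t\ip{e_t}{\Theta^t}$ has mean zero for $t\le D$. Since $F_t(u)=0$, we have $\Reg_T\ge\sum_tF_t(\Theta^t)$, and \eqref{eq:general} follows.\hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Zero losses show that $\RT\ge0$. In case (i), \eqref{eq:jensen} gives $\gamma\ge1-e^{-J(0+)}>0$ for all $\sigma$. Theorem~\ref{thm:upper} with $\sigma=1/T$ then gives bounded regret. We turn to case (ii), where $J(0+)=0$.

\emph{Step 1: $J$ near zero.} We claim that, as $\sigma\downarrow0$,
\begin{align}
J'(\sigma)=\avg\frac1{|A|^2+\sigma}\sim\nu B\sigma^{\nu-1},\qquad\gamma\sim J(\sigma)\sim B\sigma^\nu.\label{eq:J}
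\end{align}
For $m=0$ the first relation follows from continuity. Let $m\ge1$, and let $\zeta=e^{\ii\omega_0}$ be a zero of multiplicity $s$. Near $\omega_0$ we have $|A(e^{\ii\omega})|^2\sim c^2(\omega-\omega_0)^{2s}$, where $c=|A^{(s)}(\zeta)|/s!$. Fix a small arc around $\zeta$ on which the left side is at least half the right side, and substitute $\omega-\omega_0=(\sigma/c^2)^{1/(2s)}x$. By dominated convergence, the contribution of this arc to $J'(\sigma)$ is asymptotic to
\[
\frac{\sigma^{1/(2s)-1}c^{-1/s}}{2\pi}\int_{-\infty}^{\infty}\frac{dx}{1+x^{2s}}=\frac{\sigma^{1/(2s)-1}c^{-1/s}}{2s\sin(\pi/2s)} .
\]
The rest of the circle contributes $O(1)$, and the zeros with $s=m$ dominate. This proves the first relation. The second follows by integrating from $0$ and using $\gamma=1-e^{-J}$.

\emph{Step 2: upper bound.} Choose
\[
\sigma=\Big(\frac{\nu\lambda^2R^2}{BL^2T}\Big)^{1/(1+\nu)},\qquad U=\frac{\lambda R^2}{2B\sigma^\nu}.
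\]
Then $\sigma\to0$, $U\to\infty$ and $U=O(\sqrt T)$. The claim \eqref{eq:main} is $\RT\sim(1+\nu)U$. By the choice of $\sigma$ and \eqref{eq:J},
\begin{align}
\frac{L^2T\sigma}{2\lambda}=\nu U,\qquad\frac{\lambda R^2}{2\gamma}\sim U,\qquad\frac{L^2R^2T}{J'(\sigma)}\sim4U^2.\label{eq:U}
\end{align}
Theorem~\ref{thm:upper} with $\beta=0$ gives $\Reg_T\le(1+\nu+o(1))U$.

\emph{Step 3: lower bound.} Fix $\delta\in(0,1)$. With the same $\sigma$, let
\[
G=\frac\kappa C,\qquad\kappa=\frac{(1-\delta)L}{\sqrt{J'(\sigma)}}.
\]
Parseval's identity gives $\Gamma\le\kappa^2\avg|C|^{-2}=(1-\delta)^2L^2$. Write $\phi=A/C=\sum_i\phi_iz^i$, so that $p_i=\kappa\phi_i$ and $\phi_0=q$. Then
\[
\sum_{i\ge1}\phi_i^2=\avg\frac{|A|^2}{|A|^2+\sigma}-q^2=\gamma-\sigma J'(\sigma).
\]
On the circle, $1-\operatorname{Re}\phi$ is nonnegative with mean $1-q$, and its $i$th Fourier coefficient is $-\phi_i/2$ for $i\ge1$. Hence $|\phi_i|\le2(1-q)\le2\gamma$. We have $\bar a_i\ge a_0$ for all $i$, and $\bar a_i=1$ for $i\ge w-1$. Since $\gamma\sim\sigma J'(\sigma)/\nu$ and $\gamma\to0$,
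\[
\Delta\le\kappa^2\Big(\gamma-\sigma J'(\sigma)+\frac{4w\gamma^2}{a_0^2}\Big)\le L^2\sigma\Big(\frac1\nu-1+o(1)\Big).
\]
In particular $\Delta\to0$. For large $T$ we may therefore use the construction of Appendix~\ref{app:lower} with
\[
b=\delta L,\qquad r=(1-\delta)R,\qquad D=\lfloor(1-\delta)T\rfloor .
\]
As $p_0=\kappa q$ and $q\to1$, \eqref{eq:general} and \eqref{eq:U} give
\[
\mathbb E[\Reg_T]\ge\big(2(1-\delta)^{5/2}-(1-\nu)-o(1)\big)U .
\]
Letting $T\to\infty$ and then $\delta\to0$ proves \eqref{eq:main}.

\emph{Step 4: the unconstrained minimizer.} Fix any signs in the instance of Step 3, and sum \eqref{eq:linear} over $t$. The terms with $d=t$ are orthogonal, and their sum has norm $p_0\sqrt D=O(U)$. The other terms have norm at most $\sqrt\Delta$ in each round. For $t>D+w$ every $\Pi_{t-i}$ with $i<w$ is the identity, and $\psi\ge0$ everywhere. Thus, for large $T$,
\[
\sum_{t=1}^TF_t(u+x)\ge(T-D-w)\,\psi(x)-\big(p_0\sqrt D+T\sqrt\Delta\big)\|x\| .
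\]
On the sphere $\|x\|=\delta R$, the function $\psi$ equals a positive constant independent of $T$. The first term is then of order $T$ and the second is $o(T)$. So for large $T$ the cumulative loss is positive on this sphere, while it vanishes at $x=0$. By convexity it has a global minimizer within distance $\delta R$ of $u$, and this minimizer has norm at most $R$.\hfill$\square$

\section{Proofs of Proposition~\ref{prop:dao} and Corollary~\ref{cor:gcd}}\label{app:small}
\emph{Proposition~\ref{prop:dao}.} On linear losses, $E$ local iterations with step $\eta$ amount to $\Theta^{t+1}=\Theta^t-\bar\eta\nabla F_t$, where $\bar\eta=\eta E$. For $T\ge2$ put $\omega=2\pi\lfloor\sqrt T\rfloor/T$, $\mu=\min\{L,R/(\bar\eta T)\}$ and $c=\sqrt{L^2-\mu^2}$. Let $f_j$ be linear with gradient $(\mu,c\cos j\omega,c\sin j\omega)$. Then $\sum_t\nabla F_t=(\mu T,0,0)$. Also $\|\nabla F_t\|\ge\tau L$, where $\tau=|A(e^{\ii\omega})|\to1$. Expanding $\|\sum_t\nabla F_t\|^2$ gives
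\[
\Reg_T=\frac{\bar\eta}2\sum_{t=1}^T\|\nabla F_t\|^2-\frac{\bar\eta}2\mu^2T^2+R\mu T\ge\frac{\bar\eta\tau^2L^2T}{2}+\frac{R\mu T}2 .
\]
If $\mu=L$, this is at least $LRT/2$. Otherwise the last term equals $R^2/(2\bar\eta)$, and the sum is at least $\tau LR\sqrt T$.\hfill$\square$

\emph{Corollary~\ref{cor:gcd}.} Put $s_i=a_{i-1}-a_i\ge0$ for $1\le i\le w$. Then $\sum_iis_i=1$ and
\[
(1-z)A(z)=\sum_{i=1}^ws_i(1-z^i).
\]
For $|z|\le1$ the real part of $1-z^i$ is nonnegative, and it vanishes only if $z^i=1$. Since $A(1)=1$, the zeros of $A$ in the closed disk are exactly the $\ell$th roots of unity other than $1$. If $\ell=1$ there are none, and Theorem~\ref{thm:main} applies with $m=0$. If $\ell\ge2$, differentiation at such a root $\zeta$ gives $(1-\zeta)A'(\zeta)=-1/\zeta$. Hence $m=1$, $\nu=1/2$ and
\[
B=\sum_\zeta|1-\zeta|=\sum_{j=1}^{\ell-1}2\sin\frac{\pi j}\ell=2\cot\frac\pi{2\ell}.
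\]
For $\nu=1/2$, \eqref{eq:main} reads $\RT\sim\frac34(2\lambda L^2R^4T/B^2)^{1/3}$, which is \eqref{eq:tan}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:flat}}\label{app:flat}
Write $\Psi=\min\{\Psi_1,\Psi_2+\Psi_3\}$, where $\Psi_1=LR\sqrt T/w$, $\Psi_2=LR/\sqrt w$ and $\Psi_3=(\lambda L^2R^4T/w^2)^{1/3}$.

\emph{Step 1: lower bound.} For $x\in[0,1]$ we apply Theorem~\ref{thm:lower} with
\[
G(z)=\frac{\kappa(1-z)}{1-(1-x)z^w},\qquad A(z)G(z)=\frac\kappa w\Big(1-x\sum_{s\ge1}(1-x)^{s-1}z^{sw}\Big).
\]
Since $w\ge2$, the coefficients of $G$ are $\kappa(1-x)^s$ at index $sw$, $-\kappa(1-x)^s$ at index $sw+1$, and zero elsewhere.

First take $x=0$ and $\kappa=L/\sqrt{2\lceil T/w\rceil}$. Then $\Delta=0$ and $\Gamma\le L^2$. As $\lceil T/w\rceil\le2\max\{1,T/w\}$,
\[
\RT\ge\frac{\kappa R\sqrt T}w\ge\frac12\min\{\Psi_1,\Psi_2\}.
\]
Next take $x=\min\{1,(\lambda Rw/(L\sqrt T))^{2/3}\}$ and $\kappa=L\sqrt x/3$. From $1-(1-x)^2\ge x$ we get $\Gamma\le2L^2/9$ and $\Delta\le L^2x^2/(9w^2)$, so $\sqrt\Gamma+\sqrt\Delta\le L$. Using $x^{3/2}\le\lambda Rw/(L\sqrt T)$,
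\[
\RT\ge\frac{LR\sqrt{xT}}{3w}-\frac{L^2x^2T}{18\lambda w^2}\ge\frac5{18}\cdot\frac{LR\sqrt{xT}}w=\frac5{18}\min\{\Psi_1,\Psi_3\}.
\]
Therefore $\Psi\le\min\{\Psi_1,\Psi_2\}+\min\{\Psi_1,\Psi_3\}\le6\RT$.

\emph{Step 2: the upper bound $\Psi_1$.} This is the standard forward--backward argument~\cite{duchi}. Suppose that $F_t=\bar F_t+c_tf_t$, where $\bar F_t$ is convex and known before round $t$, and $c_t\ge0$. Starting from $Y^1=0$, let
\[
\Theta^t=\arg\min_\Theta\Big\{\bar F_t(\Theta)+\frac{\|\Theta-Y^t\|^2}{2\eta}\Big\},\qquad Y^{t+1}=\Theta^t-\eta c_t\nabla f_t(\Theta^t).
\]
For $\|u\|\le R$, the optimality of $\Theta^t$ and the convexity of $f_t$ give
\begin{align*}
2\eta\big(\bar F_t(\Theta^t)-\bar F_t(u)\big)&\le\|Y^t-u\|^2-\|\Theta^t-u\|^2,\\
2\eta c_t\big(f_t(\Theta^t)-f_t(u)\big)&\le\|\Theta^t-u\|^2-\|Y^{t+1}-u\|^2+\eta^2c_t^2L^2 .
\end{align*}
Summing and optimizing $\eta$ yields
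\begin{align}
\Reg_T\le LR\Big(\sum_{t=1}^Tc_t^2\Big)^{1/2}.\label{eq:prox}
\end{align}
With $c_t=1/w$ this is $\Psi_1$, which proves the upper bound when $\Psi_3\ge\Psi_1$.

\emph{Step 3: the upper bound $17(\Psi_2+\Psi_3)$ when $\Psi_3<\Psi_1$.} Put $\Lambda=w\lambda$, so that the condition reads $\Lambda R<L\sqrt T$. Define
\[
P_t(y)=\sum_{i=1}^{w-1}\nabla f_{t-i}(y),\qquad V_t(y)=\|P_t(y)\|^2+\sum_{i=1}^{w-1}\|\nabla f_{t-i}(y)\|^2 .
\]
In this step let $g_t=\nabla f_t(Y^t)$ and $o_t=\nabla f_{t-w+1}(Y^t)$ be the gradients of the newest and the oldest batch in the buffer. Let
\[
S_t=P_t(Y^t)+g_t=w\nabla F_t(Y^t),\qquad M_t=P_t(Y^t)+o_t .
\]
As $w\ge2$, the vector $M_t$ is known before round $t$. Starting from $Y^1=0$, the learner deploys $\Theta^t=Y^t-2\eta M_t$ and sets $Y^{t+1}=Y^t-\eta S_t$. Because $P_t(Y^t)=S_t-g_t$ and $P_{t+1}(Y^t)=S_t-o_t$,
\begin{align}
V_{t+1}(Y^t)-V_t(Y^t)=2\ip{S_t}{g_t-o_t}=2\|S_t\|^2-2\ip{S_t}{M_t}.\label{eq:mirror}
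\end{align}
The function $wF_t$ is convex with a $\Lambda$-Lipschitz gradient, so
\[
w\big(F_t(\Theta^t)-F_t(u)\big)\le\ip{S_t}{Y^t-u}-2\eta\ip{S_t}{M_t}+2\Lambda\eta^2\|M_t\|^2 .
\]
Let $Q=\sum_t\|S_t\|^2$. As before, $\sum_t\ip{S_t}{Y^t-u}\le R^2/(2\eta)+\eta Q/2$. Summing over $t$ and using \eqref{eq:mirror} and $V_1\ge0$,
\begin{align*}
w\,\Reg_T\le{}&\frac{R^2}{2\eta}-\frac{3\eta}2Q+\eta V_{T+1}(Y^T)\\
&+\eta\sum_{t<T}\big(V_{t+1}(Y^t)-V_{t+1}(Y^{t+1})\big)+2\Lambda\eta^2\sum_{t\le T}\|M_t\|^2 .
\end{align*}
We have $\|M_t\|\le\|S_t\|+2L$ and $\|P_{t+1}(Y^t)\|\le\|S_t\|+L$. Applying $\|v\|^2-\|v'\|^2\le2\|v\|\|v-v'\|$ to each term of $V_{t+1}$ gives
\[
V_{t+1}(Y^t)-V_{t+1}(Y^{t+1})\le2\Lambda\eta\|S_t\|\big(\|S_t\|+2L\big).
\]
The last two terms of the regret bound therefore total at most
\[
4\Lambda\eta^2\sum_{t\le T}\big(\|S_t\|+2L\big)^2\le8\Lambda\eta^2Q+32\Lambda\eta^2L^2T .
\]
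Also $V_{T+1}(Y^T)\le(\|S_T\|+L)^2+(w-1)L^2\le\frac54Q+3wL^2$. If $\Lambda\eta\le1/32$, the total coefficient of $Q$ is nonpositive, and
\[
w\,\Reg_T\le\frac{R^2}{2\eta}+3\eta wL^2+32\Lambda\eta^2L^2T .
\]
Choose
\[
\eta=\min\Big\{\frac R{L\sqrt w},\ \frac1{32}\Big(\frac{R^2}{\Lambda L^2T}\Big)^{1/3}\Big\}.
\]
The condition $\Lambda R<L\sqrt T$ ensures that $\Lambda\eta\le1/32$. We obtain $\Reg_T\le\frac72\Psi_2+(16+\frac1{32})\Psi_3\le17(\Psi_2+\Psi_3)$. Together with Step 2, this gives $\RT\le17\Psi$.\hfill$\square$

\end{document}
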